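# Transfer Learning via Polynomial Relations among Multiple Pre-trained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study few-shot regression on a target task with the help of $m$ pre-trained models. The standard approach fits a head on the span of these models, so its sample complexity is the dimension of that span. We show that polynomial relations among the models can reduce this cost substantially, and that they can be exploited efficiently. Let $q_t\le m$ be the dimension of the span of the $t$-th tensor powers of the models. We give a two-phase scheme that competes with every predictor satisfying the same equations of degree at most $t$ as the pre-trained models. From $n$ target samples it has excess risk $\mathcal O(t\,q_t^{1/t}/n)$, and its running time is polynomial in $m$, $n$ and $t$. The models may be arbitrary black boxes, and the input distribution may be arbitrary and unknown. The rate is minimax optimal, and its two endpoints are the classical rates of linear aggregation and model selection. As an application, suppose each task uses one of $K$ unknown representations of dimension $k$. Methods that are linear in the labels can require order $Kk$ samples. For any fixed $\beta>0$, our scheme needs order $(k+\log K)k^{\beta}$, given polynomially many sufficiently accurate models, with no separation or diversity assumption.

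## 1 Introduction

Labels for a new task are often scarce, while models trained on related tasks are plentiful. *Representation transfer* uses these models to build features for the new (*target*) task and fits only a small head on the target data. When all *source* tasks share one $k$-dimensional linear representation, the number of target samples falls from the ambient dimension $d$ to $k$ [2, 3].

A large collection of models will not share one small representation. Singh and Diggavi [1] studied linear regression with different source representations, when only the trained models are available. They fit a head on the span of all source representations and then fine-tune. The estimation error of the head is $\sigma^2q/n$, where $q$ is the dimension of the span. This guarantee weakens as the collection grows, and the gain disappears once the sources span $\mathbb R^d$, even if every task uses only a few features. We ask whether a rich collection of models can still support efficient few-shot learning.

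The span records only the *linear* equations that the models satisfy. A collection with a large span may satisfy many equations of higher degree. Their solution set is non-convex and can be singular and badly conditioned, so it is not clear how to regress onto it. We show that one can predict as well as its best element without solving the equations.

**Key Contributions:** Let $\mathcal H_t$ be the set of predictors that satisfy all equations of degree at most $t$ satisfied by the pre-trained models. Let $q_t\le m$ be the Hilbert function of the models at degree $t$. For any input distribution and any regression function $|f^*|\le B$, we construct a polynomial-time predictor with
$$
\mathbb E\|\hat f-f^*\|^2\le \inf_{g\in\mathcal H_t}\|g-f^*\|^2+C(\sigma^2+B^2)\frac{t\,q_t^{1/t}}{n},
$$
where $C$ is universal (Theorem 2). The bound extends to approximate equations. For linear regression with an approximately known covariance, the $B^2$ term becomes exponentially small. When tasks are drawn from a common distribution, order $q_t$ models suffice to learn the equations (Theorem 3). A matching lower bound gives the minimax risk jointly in the numbers of labels and models (Theorem 4). For $K$ unknown $k$-dimensional representations, the sample complexity falls from $Kk$ to $(k+t)K^{1/t}$ (Corollary 1).

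### 1.1 Related Work

The theory of a single shared subspace [2, 3] now includes perturbed representations [4, 5] and sharp rates for estimating the subspace [6, 7]. Transfer from many over-parameterized linear models is analyzed in [8]. These works exploit linear structure among tasks. Balcan, Blum and Vempala [9] treat halfspaces drawn from a union of subspaces. They search over sparse combinations of earlier tasks and take the subspace dimension to be constant.

In *aggregation*, competing with the span of $m$ functions costs $m/n$, and competing with the best single function costs $(\log m)/n$ [10]. Our bound gives these rates at $t=1$ and $t=\lceil\log m\rceil$. Sparse aggregation [11] also applies to unions of subspaces. Without conditions on the Gram matrix, however, its known fast rates use a search over $m^k$ subsets, and its convex relaxation guarantees only a rate of order $n^{-1/2}$.

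Tensor lifting is the basis of algebraic subspace clustering [13], and two works that use it are closest to ours. Ongie et al. [12] study noiseless matrix completion on a variety. They identify the count $kK^{1/t}$ and prove identifiability results under genericity assumptions. Diakonikolas and Kane [14] observe that a variety with Hilbert function $q$ at degree $t$ has dimension $\mathcal O(tq^{1/t})$, and they construct covers whose log-size is $\widetilde{\mathcal O}(t^2q^{1/t})$. Aggregating over such a cover takes time exponential in this quantity. Thus the exponent $1/t$ is known in these geometric forms. Our contribution is to attain $tq^{1/t}/n$ in polynomial time, under noise and misspecification, for every input distribution and without logarithmic loss.

Our reduction of the degree one step at a time was suggested by Green's hyperplane restriction theorem and its use in proving the Eakin–Sathaye theorem [15, 16]. The induction in [14] also sets aside a low-dimensional exceptional subspace at each step. We use standard leave-one-out arguments for prediction [17] and ridge leverage [18], and the usual dimension argument against linear methods [19].

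### 1.2 Paper Organization

Section 2 defines the problem and Section 3 describes the scheme. Section 4 states the results, which are proved in Sections 5–7. Section 8 concludes.

## 2 Problem Setup and Notation

**Notation:** We write $A\circ A'$ for the entrywise product of matrices and $A^{\circ j}$ for the entrywise power, with $A^{\circ0}$ the all-ones matrix. The $j$-th largest eigenvalue is $\lambda_j(A)$, taken to be zero when $j$ exceeds the size of $A$. Euclidean norms are written $|\cdot|$. The constants $c,C$ and those hidden in $\lesssim$ are universal.

**Setup:** We observe $n$ i.i.d. target samples $(x_i,y_i)$, with $x_i\sim p_T$ and regression function $f^*$. With $\|\cdot\|$ the norm of $L^2(p_T)$, the excess risk is $\mathrm{EER}(\hat f)=\|\hat f-f^*\|^2$. We are given a *library* of pre-trained models $f_1,\dots,f_m\in L^2(p_T)$, independent of the target samples. We use only the functions they compute. This is also all that the source objective of [1] determines, since it depends on a representation and its head only through their product.

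We work under either of the following assumptions.

**Assumption 1 (Black-box models).** We have $|f^*(x)|\le B$ and $\mathrm{Var}(y\mid x)\le\sigma^2$ for all $x$, with $B$ and $\sigma$ known.

**Assumption 2 (Linear models).** Inputs lie in $\mathbb R^d$ and all functions considered are linear. We have $y=f^*(x)+z$ with independent $z\sim\mathcal N(0,\sigma^2)$, and $\|f^*\|\le B$. The matrix $\Sigma_T=\mathbb E[xx^\top]$ is invertible, and $\mathbb E(x^\top u)^4\le\kappa(u^\top\Sigma_Tu)^2$ for all $u$, where $\kappa\ge3$. The learner knows $B$, $\kappa$ and a matrix $\widehat\Sigma$ with $\Sigma_T\preceq\widehat\Sigma\preceq2\Sigma_T$.

For sub-Gaussian inputs, $\mathcal O(d)$ unlabeled points provide such a $\widehat\Sigma$ with high probability. Assumption 1 requires no unlabeled data.

Fix an integer $t\ge1$ and lift each model to $\Phi(f)=(B,f)^{\otimes t}\in(\mathbb R\oplus L^2(p_T))^{\otimes t}$. Define
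$$
q_t=\dim\operatorname{span}\{\Phi(f_i)\}_{i=1}^m,\qquad
\mathcal H_t=\big\{g:\Phi(g)\in\operatorname{span}\{\Phi(f_i)\}_{i=1}^m\big\}.
$$
Linear functionals of $\Phi(f)$ are the polynomials of degree at most $t$ in $f$. Hence the *hull* $\mathcal H_t$ consists of the models that satisfy every such equation satisfied by the library. The hulls decrease with $t$ and contain the library. The first hull is the affine span, which is the linear span if the zero model is included. For example, take six generic points from each of two complementary planes in $\mathbb R^4$. Then $\mathcal H_1=\mathbb R^4$, while $\mathcal H_2$ is the union of the two planes.

To allow approximate equations we use a *reference norm* $\|\cdot\|_\bullet$. Under Assumption 1 it is the empirical $L^2$ seminorm on the $n$ training inputs and one test input. Under Assumption 2 it is $\|\cdot\|$. Let $T_{il}=(B^2+\langle f_i,f_l\rangle_\bullet)^t$ be the Gram matrix of the lifted library. For an integer $q\ge1$, put
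$$
a_{t,q}(g)=\inf_{a\in\mathbb R^m}\Big\{\Big\|\Phi(g)-\sum_ia_i\Phi(f_i)\Big\|_\bullet^2+\lambda_{q+1}(T)|a|^2\Big\},\qquad
\epsilon_{t,q}^2(g)=\mathbb E\big[a_{t,q}(g)^{1/t}\big],
\tag{1}
$$
where the expectation is over the inputs. Linear relations among finitely many functions in $L^2(p_T)$ hold almost surely at the sampled inputs, and so do the tensor relations they imply. Therefore
$$
\epsilon_{t,q}(g)=0\quad\text{whenever } g\in\mathcal H_t\text{ and }q\ge q_t .
$$

## 3 Learning with the Hull of the Pre-trained Models

The scheme has parameters $t$ and $q$, and we write $D=q^{1/t}$. It starts from $v=0$ and improves $v$ in rounds of two phases. A round works in a finite-dimensional Euclidean space $H$, in which the models are vectors written in orthonormal coordinates. It receives noisy estimates $r_1,\dots,r_{t+1}\in H$ of the current residual, each from a fresh batch, and a noise level $s$. These are specified in Section 3.3.

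### 3.1 Phase 1: Building a representation adapted to the target

Let $W$ have columns $w_i=f_i-v$, and let $G=W^\top W$. Let $A_0$ be the pseudo-inverse of the matrix obtained from $G^{\circ t}$ by keeping its $q$ largest eigenvalues. Ties are broken by a rule depending only on $G$. For $j=1,\dots,t$, compute
$$
\begin{aligned}
\Gamma_j&=W\big(A_{j-1}\circ G^{\circ(t-j)}\big)W^\top, & S_j&=D\,\Gamma_j/\operatorname{Tr}\Gamma_j, & u_j&=(I+S_j)^{-1}r_j,\\
Q_j&=u_ju_j^\top+s^2I, & A_j&=A_{j-1}\circ(W^\top Q_jW),
\end{aligned}
\tag{2}
$$
with $S_j=0$ if $\Gamma_j=0$. The output is the kernel $S=\sum_jS_j$ and the associated soft projection $M=S(I+S)^{-1}$.

To interpret (2), define $\mathcal Wa=\sum_ia_iw_i^{\otimes t}$. Since $\mathcal W^\top\mathcal W=G^{\circ t}$, the operator
$$
P=\mathcal WA_0\mathcal W^\top
$$
is the orthogonal projection onto the leading left singular vectors of $\mathcal W$, and it has rank at most $q$. Step $j$ looks at the $j$-th tensor factor of $P$ and stores its dominant directions in $S_j$. It then contracts that factor against the part of the residual that $S_j$ does not explain. No tensor is ever formed.

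### 3.2 Phase 2: Fine-tuning within the representation

We take one gradient step through the learned representation:
$$
v^+=v+Mr_{t+1}.
\tag{3}
$$

### 3.3 Allocating the target samples

The constants below have not been optimized. If the number of rounds $L$ is zero, the output is zero.

**Black-box models.** Let $N=n+1$ and let $x_N$ be the test input. Give each training point an independent uniform mark in $[0,1]$, and give $x_N$ the mark $1$. A *batch of size $b$* consists of the points whose marks lie in the next unused interval of length $b/N$, moving right from $0$.

Round $\ell$ uses $t$ batches of size $b_\ell=D(72/71)^\ell$, followed by one of size $tb_\ell$. Let $L$ be the largest positive integer with $288\,tb_L\le N$, or zero if there is none. The total length used is at most $144\,tb_L/N\le1/2$.

In each round, $H$ is the space of functions on the points not used in earlier rounds, with $|f|^2=\frac2N\sum_if(x_i)^2$. A batch of size $b$ gives the vector $r$ that equals $\frac N{2b}(y_i-v(x_i))$ on the batch and zero elsewhere. We set $s^2=(\sigma^2+8B^2)/b_\ell$. After each round we clip $v$ to $[-B,B]$. The prediction is the final value of $v(x_N)$.

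**Linear models.** Let $H=\mathbb R^d$ with $|u|^2=u^\top\widehat\Sigma u$. A batch gives the average $r$ of $\widehat\Sigma^{-1}x_i(y_i-x_i^\top v)$. Set
$$
L=\Big\lfloor\frac n{7782\,\kappa tD}\Big\rfloor,\qquad
b_\ell=\Big\lceil1296\,\kappa D+\frac n{1728\,t}\Big(\frac{287}{288}\Big)^{L-\ell}\Big\rceil .
$$
Round $\ell$ first computes the mean squared residual on $b_\ell$ samples and sets $s^2$ to $2\kappa/b_\ell$ times this value. It then uses $t$ batches of size $b_\ell$ and one of size $tb_\ell$. The total number of samples is at most $3t\sum_\ell b_\ell\le n$. After each round we reset $v$ to zero if $|v|>3B$. The output is a linear combination of the pre-trained models.

We count real arithmetic operations and matrix eigendecompositions. The first version takes time $\mathrm{poly}(m,n,t)$ per prediction, and the second takes time $\mathrm{poly}(m,n,d,t)$.

## 4 Main Results

### 4.1 Theoretical result for the representation: Phase 1

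**Theorem 1 (Phase 1).** *Fix $v$ and $s>0$. Let $r_1,\dots,r_t$ be adapted to a filtration $(\mathcal F_j)$. Let $\rho$ be a random vector such that, for a constant $R$,*
$$
|\rho|^2\le2R,\qquad \mathbb E\big[(r_j-\rho)(r_j-\rho)^\top\mid\mathcal F_{j-1}\big]\preceq s^2I\quad(j\le t).
$$
*Then $0\preceq M\preceq I$ and $\operatorname{Tr}M\le tq^{1/t}$. Moreover, every fixed $w\in H$ with $|(I-P)w^{\otimes t}|\le\delta^t$ satisfies*
$$
\mathbb E\langle w,\rho\rangle\le3|w|\sqrt{\mathbb E[\rho^\top M\rho]+Ds^2}+3\delta\sqrt{R+s^2}.
$$

**Discussion:** Suppose the target lies in the hull and $q\ge q_t$. Taking $\rho=w=f^*-v$ and $\delta=0$ gives $\mathbb E[w^\top Mw]\ge|w|^2/9-Ds^2$. Thus a representation of effective dimension $tq^{1/t}$ captures a constant fraction of the remaining error. This fraction does not depend on $t$ or on any condition number.

### 4.2 Theoretical results for the overall scheme

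**Theorem 2 (Phase 1 + Phase 2).** *The following hold for every library, all integers $t,q\ge1$ and every comparator $g$.*

*(a) Under Assumption 1,*
$$
\mathbb E[\mathrm{EER}(\hat f)]\le\big(\|g-f^*\|+C\epsilon_{t,q}(g)\big)^2+C(\sigma^2+B^2)\frac{tq^{1/t}}n .
$$
*(b) Under Assumption 2,*
$$
\mathbb E[\mathrm{EER}(\hat f)]\lesssim\|g-f^*\|^2+\epsilon_{t,q}^2(g)+\kappa\sigma^2\frac{tq^{1/t}}n+B^2\exp\Big(-\frac{cn}{\kappa\,tq^{1/t}}\Big).
$$

**Discussion:** Taking $q=q_t$ and $g\in\mathcal H_t$ gives the inequality in the introduction, with leading constant one. At $t=1$ the bound has the form of the Phase 1 bound in [1]: an approximation error plus the dimension of the span divided by $n$. At $t=2$ the estimation error is already $\mathcal O(\sqrt m/n)$ for every library.

Part (a) also covers unbounded sub-Gaussian linear regression without unlabeled data. Clip the labels at a level $B$ of order $(\|f^*\|+\sigma)\sqrt{\log n}$, with a constant depending on the sub-Gaussian norm. This moves the regression function by at most $B/n$ in $L^2$ and costs a factor $\log n$ in the estimation error.

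The parameters need not be known. Under Assumption 1, run $J\ge2$ choices of $(t,q)$ on half of the data. Then apply part (a) on the other half to the library of these $J$ outputs, with $q=J$ and $t=\lceil\log J\rceil$. The added risk is $\mathcal O((\sigma^2+B^2)(\log J)/n)$.

### 4.3 The number of pre-trained models and minimax optimality

Theorem 2 improves on the span only when the target is near the smaller set $\mathcal H_t$. This happens automatically when the target is generated in the same way as the sources and the library is large enough.

**Assumption 3 (Random tasks).** The library and one further, unobserved model $f_0$ are i.i.d. with an arbitrary law $\Pi$, and $\|f_i\|_\bullet\le3B$. The pair $(f^*,f_0)$ is independent of the library, and $\mathbb E\|f^*-f_0\|^2\le\tau^2$. The target inputs are independent of all these functions.

**Note on the assumption:** Think of $f_0$ as the model that pre-training would have produced on the target task, so that $\tau$ is the error of a pre-trained model. The norm bound can be enforced by clipping or resetting the models as in Section 3.3, which does not increase their error.

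Define the error of the best $q$-dimensional fit to the lifted models by
$$
\omega_{t,q}^{2t}=\mathbb E\inf_{\dim\mathcal L\le q}\ \mathbb E_{f\sim\Pi}\operatorname{dist}_\bullet^2(\Phi(f),\mathcal L),
$$
where the outer expectation is over the inputs. Write
$$
\mathcal E(h)=\begin{cases}(\sigma^2+B^2)h/n&\text{under Assumption 1},\\ \kappa\sigma^2h/n+B^2e^{-cn/(\kappa h)}&\text{under Assumption 2}.\end{cases}
$$

**Theorem 3 (Random library).** *Under Assumption 3 and either Assumption 1 or 2, the scheme with parameters $(t,2q)$ satisfies*
$$
\mathbb E[\mathrm{EER}(\hat f)]\lesssim\mathcal E(tq^{1/t})+B^2\frac qm+\omega_{t,q}^2+\tau^2 .
$$

**Corollary 1 (Several unknown representations).** *Suppose the source and target tasks are i.i.d. and satisfy Assumption 1 or 2. Suppose they lie in a union of $K$ unknown linear spaces of functions, each of dimension $k$. Let the (task, model) pairs of the sources be i.i.d., with mean squared model error at most $\tau^2\le B^2$ in $L^2(p_T)$. Then, with $q=K\binom{k+t}t$ and parameters $(t,2q)$,*
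$$
\mathbb E[\mathrm{EER}(\hat f)]\lesssim\mathcal E\big((k+t)K^{1/t}\big)+B^2\frac qm+B^2\Big(\frac\tau B\Big)^{2/t}.
$$

**Discussion:** The spaces may overlap or be arbitrarily close, and we are not told which source uses which. Under Assumption 1 they may be the last-layer features of $K$ unknown neural networks. For $K\ge2$ and $\beta\in(0,1]$, the corollary gives the following trade-off, up to constants.

| Level $t$ | Target sample complexity | Upper bound on $q$ |
|---|---|---|
| $1$ | $Kk$ | $Kk$ |
| $2$ | $k\sqrt K$ | $Kk^2$ |
| $\lceil\log K/(\beta\log(k+1))\rceil$ | $(k+\beta^{-1}\log K)\,k^\beta$ | $kK^{1+1/\beta}$ |
| $\lceil\log K\rceil$ | $k+\log K$ | $K(k+1)^{\lceil\log K\rceil}$ |

The last row matches what one pays by fitting and aggregating the $K$ spaces when they are known.

Higher levels need more accurate sources. Consider least squares on $n_S\ge2d+2$ Gaussian source samples with covariance at least $c_0\Sigma_T$. It has $\tau^2\le2\sigma^2d/(c_0n_S)$, so the last term is $\mathcal O(B^2/n)$ once $n_S\gtrsim\sigma^2dn^t/(c_0B^2)$. This is polynomial for fixed $t$. It is also polynomial in the third row when $\beta$ is fixed and $n\le\mathrm{poly}(k)$.

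**Theorem 4 (Lower bounds).** *Consider linear regression with $x\sim\mathcal N(0,I_d)$ and exact source models ($\tau=0$). All tasks have norm at most $B$.*

*(a) Let $1\le t\le\log_2q$ and $d\ge\max\{2n,tq^{1/t}\}$. For every estimator there is a law $\Pi$ with $\omega_{t,q}=0$ under which*
$$
\mathbb E[\mathrm{EER}(\hat f)]\gtrsim\min\Big\{B^2,\ \sigma^2\frac{tq^{1/t}}n+B^2\frac qm\Big\}.
\tag{4}
$$
*(b) Let $d=Kk$. There is a law $\Pi$ on a union of $K$ subspaces of dimension $k$ such that, for every $m$, every estimator that is linear in the target labels has risk at least $B^2(1-n/(Kk))$.*

**Discussion:** Theorem 3 and the zero estimator together match (4) whenever $B\lesssim\sigma$ or $n\ge Ctq^{1/t}\log(2+B/\sigma)$. In these regimes (4) is the minimax risk, and it is attained in polynomial time.

The first term is also necessary for Theorem 2(a) when $\sigma\asymp B$, as noted in the proof. Part (b) applies to the complete two-phase method of [1], because least squares and minimum-distance interpolation are both linear in the labels.

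## 5 Proof for Phase 1

Write $M_j=S_j(I+S_j)^{-1}$, so that $u_j=(I-M_j)r_j$. By the Schur product theorem, all $A_j$ and $S_j$ are positive semidefinite. We have $\operatorname{Tr}S_j\le D$ and $S_j\preceq S$, and matrix inversion reverses order. Hence
$$
0\preceq M_j\preceq M\preceq I,\qquad\operatorname{Tr}M_j\le D,\qquad\operatorname{Tr}M\le tD .
\tag{5}
$$
Note that $M_j$ is $\mathcal F_{j-1}$-measurable. Let $\mathcal Q=Q_1\otimes\cdots\otimes Q_t$.

### 5.1 Contraction of the trace

Each step of (2) gains a factor $1/D$, and the $t$ steps together cancel the rank of $P$.

**Lemma 1.** $\displaystyle\operatorname{Tr}[P\mathcal Q]\le\prod_{j=1}^t\big(r_j^\top M_jr_j+Ds^2\big).$

*Proof.* Let $z_j=\operatorname{Tr}[P(Q_1\otimes\cdots\otimes Q_j\otimes I^{\otimes(t-j)})]$. Expanding $P=\sum_{i,l}(A_0)_{il}\,w_i^{\otimes t}(w_l^{\otimes t})^\top$ gives
$$
z_j=\sum_{i,l}(A_j)_{il}\,G_{il}^{\,t-j}.
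$$
Comparing with (2), we get $\operatorname{Tr}\Gamma_j=z_{j-1}$ and $\operatorname{Tr}[\Gamma_jQ_j]=z_j$. Thus
$$
z_j=\frac{z_{j-1}}D\big(u_j^\top S_ju_j+Ds^2\big)\le\frac{z_{j-1}}D\big(r_j^\top M_jr_j+Ds^2\big),
$$
where we used $S_j(I+S_j)^{-2}\preceq M_j$. This also holds when $\Gamma_j=0$. Multiply over $j$ and use $z_0=\operatorname{rank}P\le q=D^t$. $\square$

### 5.2 Proof of Theorem 1

The bounds on $M$ are in (5). Assume $w\ne0$, and put $\xi_j=r_j-\rho$ and $\mu=\mathbb E[\rho^\top M\rho]$. For each $j$,
$$
\langle w,\rho\rangle=\langle w,M_j\rho\rangle+\langle w,u_j\rangle-\langle w,(I-M_j)\xi_j\rangle .
$$
The first term is at most $|w|\sqrt{\rho^\top M\rho}$, since $M_j^2\preceq M$. We have $w^\top Q_jw=\langle w,u_j\rangle^2+s^2|w|^2$. By Cauchy–Schwarz in $\mathbb R^2$, the other two terms therefore sum to at most $(U_j\,w^\top Q_jw)^{1/2}$, where
$$
U_j=1+\frac{\langle w,(I-M_j)\xi_j\rangle^2}{s^2|w|^2},\qquad\mathbb EU_j\le2 .
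$$
This holds for every $j$, so it holds for the geometric mean over $j$. With $\bar U=\frac1t\sum_jU_j$,
$$
\langle w,\rho\rangle\le|w|\sqrt{\rho^\top M\rho}+\bar U^{1/2}\,\big|\mathcal Q^{1/2}w^{\otimes t}\big|^{1/t}.
\tag{6}
$$

Let $\Delta=(I-P)w^{\otimes t}$. Bounding the operator norm of $\mathcal Q^{1/2}P$ by its Frobenius norm gives $|\mathcal Q^{1/2}Pw^{\otimes t}|\le\operatorname{Tr}[P\mathcal Q]^{1/2}|w|^t$. Since the $t$-th root is subadditive,
$$
\big|\mathcal Q^{1/2}w^{\otimes t}\big|^{1/t}\le|w|\operatorname{Tr}[P\mathcal Q]^{1/(2t)}+(\Delta^\top\mathcal Q\Delta)^{1/(2t)}.
\tag{7}
$$

For the first term of (7), use Lemma 1, the arithmetic–geometric mean inequality, and $r_j^\top M_jr_j\le2\rho^\top M\rho+2\xi_j^\top M_j\xi_j$. As $\mathbb E[\xi_j^\top M_j\xi_j]\le Ds^2$, we get
$$
\mathbb E\operatorname{Tr}[P\mathcal Q]^{1/t}\le2\mu+3Ds^2 .
$$
For the second term, the hypotheses give $\mathbb E[Q_j\mid\mathcal F_{j-1}]\preceq(4R+3s^2)I$. Condition successively on $\mathcal F_{t-1},\dots,\mathcal F_0$, and use that tensoring with a positive semidefinite matrix preserves order. This gives $\mathbb E\mathcal Q\preceq(4R+3s^2)^tI$. Since $\Delta$ is fixed, Jensen's inequality yields
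$$
\mathbb E(\Delta^\top\mathcal Q\Delta)^{1/t}\le4\delta^2(R+s^2).
$$

Insert (7) into (6), take expectations, and apply Cauchy–Schwarz with $\mathbb E\bar U\le2$:
$$
\mathbb E\langle w,\rho\rangle\le|w|\Big(\sqrt\mu+\sqrt2\sqrt{2\mu+3Ds^2}\Big)+2\sqrt2\,\delta\sqrt{R+s^2}.
$$
The square of the expression in parentheses is at most $3(3\mu+3Ds^2)$. This proves the theorem. $\square$

## 6 Proof for the Overall Scheme

### 6.1 The effect of one round

We allow the loss to be random. This lets us treat both assumptions together.

**Lemma 2.** *Fix $f^*,v,g\in H$. Let $Y$ be a random symmetric matrix with $0\preceq Y\preceq I$ and $\mathbb EY\succeq I/2$. Put*
$$
F(u)=(u-f^*)^\top Y(u-f^*),\qquad\rho=Y(f^*-v),\qquad R=\mathbb EF(v),\qquad\xi_j=r_j-\rho .
$$
*Suppose the $r_j$ are adapted to $(\mathcal F_j)$, and that $\mathbb E[\xi_j\xi_j^\top\mid\mathcal F_{j-1}]$ is at most $s_0^2I$ for $j\le t$ and at most $(s_0^2/t)I$ for $j=t+1$.*

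*(i) For any value of $s$, we have $\mathbb EF(v^+)\le R+Ds_0^2$.*

*(ii) Suppose $s\ge s_0$, $s>0$ and $|(I-P)(g-v)^{\otimes t}|\le\delta^t$. For $\alpha\in(0,\frac12]$, set*
$$
\gamma=1-\frac{1-\alpha}{18}\le\frac{35}{36},\qquad\bar R=\frac{\mathbb EF(g)+9\delta^2/\alpha}{1-\alpha}.
$$
*Then $\mathbb EF(v^+)-\bar R\le\gamma(R-\bar R)+3Ds^2$.*

*Proof.* Write $r=r_{t+1}$. Since $MYM\preceq M$,
$$
F(v^+)\le F(v)-2\rho^\top Mr+r^\top Mr=F(v)-\rho^\top M\rho+\xi_{t+1}^\top M\xi_{t+1}.
$$
The matrix $M$ is $\mathcal F_t$-measurable and has trace at most $tD$. With $\mu=\mathbb E[\rho^\top M\rho]$, we obtain
$$
\mathbb EF(v^+)\le R-\mu+Ds_0^2,
\tag{8}
$$
which gives (i).

For (ii), note that $|\rho|^2\le|f^*-v|^2\le2R$. Theorem 1 with $w=g-v$ gives
$$
\begin{aligned}
R-\mathbb EF(g)&=2\,\mathbb E\langle w,\rho\rangle-w^\top(\mathbb EY)w\\
&\le6|w|\sqrt{\mu+Ds^2}-\tfrac12|w|^2+6\delta\sqrt{R+s^2}\\
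&\le18(\mu+Ds^2)+\alpha(R+s^2)+9\delta^2/\alpha .
\end{aligned}
$$
Since $D\ge1$, this implies $\mu\ge(1-\gamma)(R-\bar R)-2Ds^2$. Substitute into (8). $\square$

The next lemma shows that the equations survive recentering at $v$.

**Lemma 3.** *In every round of either version, $|(I-P)(g-v)^{\otimes t}|\le\delta^t$ with $\delta^2=22\,a_{t,q}(g)^{1/t}$.*

*Proof.* In both versions $|f|^2\le2\|f\|_\bullet^2$ and $|v|\le3B$. So the linear map $J(z,f)=f-(z/B)v$ into $H$ has squared norm at most $11$. It satisfies $J^{\otimes t}\Phi(f)=(f-v)^{\otimes t}$ for every $f$.

The squared operator norm of $(I-P)\mathcal W$ is $\lambda_{q+1}(\mathcal W^\top\mathcal W)$, which is therefore at most $11^t\lambda_{q+1}(T)$. For every $a\in\mathbb R^m$,
$$
|(I-P)(g-v)^{\otimes t}|\le11^{t/2}\Big(\Big\|\Phi(g)-\sum_ia_i\Phi(f_i)\Big\|_\bullet+\lambda_{q+1}(T)^{1/2}|a|\Big).
$$
Square, take the infimum over $a$, and use $2\cdot11^t\le22^t$. $\square$

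### 6.2 Proof of Theorem 2(a)

For the analysis, give $x_N$ a label and a uniform mark like the other points. After round $\ell$, let $v_\ell$ be the iterate, $\mathcal U_\ell$ the set of unused points, and $\pi_\ell\ge1/2$ the unused length of $[0,1]$. Define
$$
F_\ell(u)=\frac1{N\pi_\ell}\sum_{i\in\mathcal U_\ell}\big(u(x_i)-f^*(x_i)\big)^2,\qquad R_\ell=\mathbb EF_\ell(v_\ell).
$$
The procedure now treats the $N$ points symmetrically, so
$$
R_L=\mathbb E\big[(v_L(x_N)-f^*(x_N))^2\mid N\in\mathcal U_L\big].
$$
On the event $N\in\mathcal U_L$, the label of $x_N$ is never read and the procedure is that of Section 3.3. This event depends only on the mark of $x_N$. Hence $R_L=\mathbb E[\mathrm{EER}(\hat f)]$.

Consider round $\ell$. Condition on all inputs, and on the identities and labels of the points used in earlier rounds. Then $F_\ell$ is the loss of Lemma 2, with $Y$ equal to multiplication by $\mathbf 1_{\mathcal U_\ell}/(2\pi_\ell)$. We have $Y\preceq I$ and $\mathbb EY=I/(2\pi_{\ell-1})\succeq I/2$. Also $\mathbb EF_\ell(u)=F_{\ell-1}(u)$ for fixed $u$.

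Let $\mathcal F_j$ record the members and labels of the first $j$ batches of the round. Suppose batch $j$ has size $b$, and let $\pi\ge1/2$ be the unused length just before it. The vector $\xi_j$ vanishes at points already used. At any other point $x_i$ it equals
$$
\frac N{2b}\,\mathbf 1\{i\in\text{batch }j\}\,\big(y_i-v(x_i)\big)-\frac{\mathbf 1\{i\in\mathcal U_\ell\}}{2\pi_\ell}\big(f^*(x_i)-v(x_i)\big).
$$
Given $\mathcal F_{j-1}$, these values are independent. The two events are disjoint, with probabilities $b/(N\pi)$ and $\pi_\ell/\pi$. So each value has mean zero and variance at most
$$
\frac N{4b\pi}(\sigma^2+4B^2)+\frac{4B^2}{4\pi_\ell\pi}\le\frac N{2b}\nu^2,\qquad\nu^2:=\sigma^2+8B^2,
$$
where we used $b\le N/2$. In the inner product of $H$, this gives $\mathbb E[\langle z,\xi_j\rangle^2\mid\mathcal F_{j-1}]\le\nu^2|z|^2/b$ for every $z$. Thus Lemma 2 applies with $s_0=s$.

Clipping cannot increase $F_\ell$. Apply Lemmas 2(ii) and 3, take total expectations, and use $\mathbb EF_{\ell-1}(g)=\|g-f^*\|^2$. With $\epsilon=\epsilon_{t,q}(g)$, we obtain
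$$
R_\ell-\bar R\le\gamma(R_{\ell-1}-\bar R)+3\nu^2\Big(\frac{71}{72}\Big)^\ell,\qquad\bar R=\frac{\|g-f^*\|^2+198\,\epsilon^2/\alpha}{1-\alpha}.
$$
Since $\gamma\le70/72$ and $R_0\le B^2$, iterating gives $R_L-\bar R\le214\,\nu^2(71/72)^L$. The choice of $L$ gives $(71/72)^L\le293\,tD/N$, including when $L=0$.

The scheme does not depend on $\alpha$, so we may choose it freely. Take $\alpha=\min\{\frac12,\epsilon/\|g-f^*\|\}$, or let $\alpha\downarrow0$ if $\epsilon=0$. This gives $\bar R\le(\|g-f^*\|+199\,\epsilon)^2$ and completes the proof. $\square$

### 6.3 Proof of Theorem 2(b)

Take $Y=\widehat\Sigma^{-1}\Sigma_T$. It is self-adjoint on $H$ and satisfies $I/2\preceq Y\preceq I$, and $F$ is the excess risk. Resetting does not increase $F$, because $|v|>3B$ implies $\|v\|>2B$ and hence $F(v)>B^2\ge F(0)$.

Condition on the iterate $v$ at the start of round $\ell$. By Cauchy–Schwarz,
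$$
\mathbb E\big[(x^\top z)^2(y-x^\top v)^2\big]\le\kappa\big(\sigma^2+F(v)\big)|z|^2\quad\text{for all }z\in H .
$$
So Lemma 2 applies with $s_0^2=\kappa(\sigma^2+F(v))/b_\ell$. We also have $\mathbb E(y-x^\top v)^4\le\kappa(\sigma^2+F(v))^2$. By Chebyshev's inequality, $s_0^2\le s^2\le3s_0^2$ with probability at least $1-4\kappa/b_\ell\ge1/2$. This event is independent of the other batches.

Take $\alpha=1/2$, so that $\bar R=2\|g-f^*\|^2+792\,\epsilon_{t,q}^2(g)$ by Lemma 3. Put $X=F(v)-\bar R$. If $X>0$, use part (ii) of Lemma 2 on the event above and part (i) on its complement. If $X\le0$, use part (i) alone. In both cases,
$$
\mathbb E[F(v^+)-\bar R\mid v]\le\frac{71}{72}X+9Ds_0^2=\Big(\frac{71}{72}+\frac{9\kappa D}{b_\ell}\Big)X+\frac{9\kappa D}{b_\ell}(\sigma^2+\bar R).
$$
The coefficient of $X$ is deterministic and at most $286/288$. Iterate, and use $b_\ell\ge\frac n{1728t}(287/288)^{L-\ell}$:
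$$
\mathbb E[\mathrm{EER}(\hat f)]\le\bar R+B^2e^{-L/144}+C\frac{\kappa tD}n(\sigma^2+\bar R).
$$
If $L\ge1$, then $\kappa tD/n\le1$ and the claim follows. If $L=0$, the risk is at most $B^2$, which the exponential term covers. $\square$

## 7 Proofs for Random Tasks and Lower Bounds

### 7.1 Proof of Theorem 3

Apply Theorem 2 with $g=f_0$, conditionally on the target and the models. It remains to bound $\mathbb E[a_{t,2q}(f_0)^{1/t}]$.

Let $T'$ be the reference Gram matrix of $\Phi(f_0),\dots,\Phi(f_m)$, and let $\Lambda=\sum_{j>q}\lambda_j(T')$. This is the least total squared distance of these vectors to a subspace of dimension at most $q$. Hence $\mathbb E\Lambda\le(m+1)\omega_{t,q}^{2t}$.

For $\eta>0$, put $\lambda=\Lambda/q+\eta$ and define the leverages $\zeta_i=[T'(T'+\lambda I)^{-1}]_{ii}$. Then
$$
\sum_{i=0}^m\zeta_i\le q+\Lambda/\lambda\le2q,\qquad\lambda_{2q+1}(T)\le\lambda_{2q+1}(T')\le\lambda .
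$$
The Schur complement formula for $[(T'+\lambda I)^{-1}]_{00}$ gives
$$
a_{t,2q}(f_0)\le\min_a\Big\{\Big\|\Phi(f_0)-\sum_{i\ge1}a_i\Phi(f_i)\Big\|_\bullet^2+\lambda|a|^2\Big\}=\frac{\lambda\zeta_0}{1-\zeta_0}.
$$
By exchangeability, $\mathbb E\zeta_0\le2q/(m+1)$ and $\mathbb E[\lambda\zeta_0]\le2q\,\mathbb E\lambda/(m+1)\le2\omega_{t,q}^{2t}+2q\eta$.

When $\zeta_0\le1/2$, we have $a_{t,2q}(f_0)\le2\lambda\zeta_0$. The complementary event has probability at most $4q/m$, and on it the choice $a=0$ gives $a_{t,2q}(f_0)^{1/t}\le10B^2$. Jensen's inequality and $\eta\downarrow0$ now give
$$
\mathbb E\big[a_{t,2q}(f_0)^{1/t}\big]\le4\omega_{t,q}^2+40B^2q/m .\qquad\square
$$

### 7.2 Proof of Corollary 1

Clip or reset the models, and draw $f_0$ from the conditional law of a model given that its task is $f^*$. Then Assumption 3 holds.

The lifts of a $k$-dimensional space lie in the $t$-th symmetric power of a space of dimension $k+1$, which has dimension $\binom{k+t}t$. So the lifts of all tasks lie in one space of dimension at most $q$. By telescoping,
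$$
\omega_{t,q}^{2t}\le\mathbb E\|\Phi(f_0)-\Phi(f^*)\|_\bullet^2\le t^2(10B^2)^{t-1}\tau^2 .
$$
Hence $\omega_{t,q}^2+\tau^2\lesssim B^2(\tau/B)^{2/t}$. Finally, $\binom{k+t}t\le(e(k+t)/t)^t$ gives $tq^{1/t}\le e(k+t)K^{1/t}$. The table also uses $\binom{k+t}t\le(k+1)^t$. $\square$

### 7.3 Proof of Theorem 4

Projecting a predictor onto the linear functions in $L^2(p_T)$ does not increase its risk. We may therefore consider estimators $\hat\theta$ of the target parameter $\theta^*$ under squared Euclidean loss.

**Part (a), the cost of labels.** Let $k=\max\{t,\lfloor tq^{1/t}/e\rfloor\}$, so that $tq^{1/t}/(2e)\le k\le d$. Let $\Pi$ be uniform on the cube $\{\pm b\}^k\times\{0\}^{d-k}$, with $b^2=\min\{\sigma^2/(4n),B^2/k\}$. We may assume $\sigma>0$.

Polynomials of degree at most $t$ on the cube form a space of dimension $\sum_{j\le t}\binom kj\le\min\{2^k,(ek/t)^t\}\le q$. Thus $\omega_{t,q}=0$.

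The library is independent of the target. Flipping one sign of $\theta^*$ changes the law of the target sample by a Kullback–Leibler divergence of $2nb^2/\sigma^2\le1/2$. By Pinsker's inequality, each sign is estimated incorrectly with probability at least $1/4$. The risk is therefore at least
$$
kb^2/4\gtrsim\min\{B^2,\sigma^2tq^{1/t}/n\}.
$$

The same calculation holds when $x$ is uniform on $\{\sqrt k\,e_j\}_{j\le k}$, where Assumption 1 is satisfied. The cube lies in the hull $\mathcal H_t$ of at most $q$ of its own points. This proves the optimality claim for Theorem 2(a).

**Part (a), the cost of models.** Draw $q-1$ atoms independently and uniformly from the sphere of radius $B$. Let $\Pi$ give each of them mass $\eta=1/(2\max\{m,q\})$, and put the remaining mass at zero. There are $q$ atoms in all, so $\omega_{t,q}=0$.

The target is a nonzero atom absent from the library with probability
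$$
(q-1)\eta(1-\eta)^m\ge\tfrac18\min\{1,q/m\}.
$$
Given this event and the library, $\theta^*$ is uniform on the sphere. By reflection symmetry, its component orthogonal to the $n$ inputs has posterior mean zero. The expected squared norm of this component is $B^2(1-n/d)\ge B^2/2$. So the average risk is at least $B^2\min\{1,q/m\}/16$, and some choice of the atoms attains this bound. The larger of the two bounds gives (4).

**Part (b).** Split $\mathbb R^d$ into $K$ orthogonal subspaces of dimension $k$. Choose one uniformly, and choose the task uniformly from its sphere of radius $B$. Then $\mathbb E[\theta^*\theta^{*\top}]=B^2I/d$.

An estimator linear in the labels has the form $\hat\theta=Ay$, where $A\in\mathbb R^{d\times n}$ is independent of $\theta^*$. Its risk is at least the expected squared distance from $\theta^*$ to the range of $A$, which is at least $B^2(1-n/d)$. $\square$

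## 8 Conclusion

The dimension of the span of the pre-trained models is the first term in a sequence of sample complexities $tq_t^{1/t}$. Each term is attained by one polynomial-time scheme, for arbitrary models and input distributions, and the rate is optimal in the worst case. A collection of models can therefore support few-shot learning even when it spans the whole space.

Two questions remain open. First, our bound depends on the source error through $\tau^{2/t}$, while our lower bound treats only exact sources. We do not know whether an efficient method can achieve a dependence of order $\tau^2$. Second, for $K$ representations of dimension $k$, our scheme reaches sample complexity $k+\log K$ only with a quasi-polynomial library. It would be interesting to know whether a polynomial library and polynomial time suffice.
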